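\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{model}[thm]{Model}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\Mb}{\overline M}
\newcommand{\eps}{\varepsilon}

\title{Adding Particles Can Make\\ the Optimal Particle Filter Diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kelly and Stuart proved that the optimal particle filter (OPF) tracks a signal to within the noise level with any fixed number $N$ of particles, provided that its proposal map is a strict contraction. We show that, at the boundary of this hypothesis, an ensemble can be too large. Our example is an observable linear Gaussian model: constant velocity motion whose position is reported one step late. With multinomial resampling at every step, the OPF diverges almost surely for every sufficiently large fixed $N$. For all large $N$ the Gaussianized filter, which resamples before propagating, is accurate. If the coefficient $h$ coupling velocity to position is small, with the other parameters and $\eps>0$ fixed, then the OPF is accurate for $2\le N\le h^{-2+\eps}$ and diverges for $N\ge h^{-2-\eps}$. The cause is the multiplicity of the best particle, which varies slowly when the error is large. As a result the correction supplied by resampling has asymptotic variance $N^{1/2+o(1)}$, while its mean is at most $\sqrt{2\log N}$. We also construct a bounded, discontinuous model in which small-noise accuracy holds, and fails, in the same ranges of $N$.
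\end{abstract}

\section{Introduction}

\subsection{Background and Literature Review}

In data assimilation a particle filter is usually run for a long time with a fixed number $N$ of particles. One then wants to know whether it stays close to the signal, and one expects a larger ensemble to help.

The optimal particle filter (OPF) \cite{DGA} moves each particle according to its conditional law given the next observation, and then resamples. Exchanging these steps gives the fully adapted filter of \cite{PS}, called the Gaussianized optimal particle filter (GOPF) in \cite{KS}. Kelly and Stuart \cite{KS} ask whether these filters inherit the accuracy of the true filter at fixed $N$. For dynamics $\psi$, observation matrix $H$ and gain $K$, they prove accuracy of both filters, for every $N$, when $(I-KH)\psi$ is a strict contraction. Their argument makes no use of the weights, and so it cannot distinguish the two filters.

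Time-uniform error bounds which improve with $N$ are known under mixing conditions \cite{DG}, and under Lyapunov conditions \cite{CDM,DGJ}. Under strong mixing the optimal order in $N$ of the forgetting time is also known \cite{KLSV}. In the negative direction, exponentially unstable dynamics can make a particle system diverge for every $N$ \cite{CDM}, and even in simple models a filter of fixed size makes large errors infinitely often \cite{G}. In these examples the failure is already present for small ensembles. The two orders of sampling and resampling have been compared through their variances, after one step in \cite{PD} and as $N\to\infty$ in \cite{JD}. It is well understood from that work that the OPF carries duplicate particles which the GOPF avoids.

\subsection{Our Contributions}

We show that these duplicates can impose an \emph{upper} limit on the ensemble size. On a constant velocity tracking model with delayed observations, the OPF with multinomial resampling diverges almost surely for all large $N$. When the parameter $h$ of the model is small, the same filter is accurate for small $N\ge2$, and the transition occurs at $N=h^{-2+o(1)}$. We know of no earlier example of a consistent particle filter which is accurate with few particles and diverges for all large $N$. The model is correctly specified and $(I-KH)\psi$ has spectral radius one. A discontinuous variant has bounded $\psi$, as assumed in \cite{KS}, and shows the same transition in small-noise accuracy.

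The mechanism is as follows. When the error is large, resampling keeps only the best particle and its copies. This pushes both the position error and the velocity error against the sign of the position error. The error therefore oscillates, with a nearly conserved energy. The mean $\theta$ of the push removes energy at rate $2\theta^2/h$, and its fluctuations add energy at a rate equal to their asymptotic variance $D$. For the GOPF, $D\le1$. For the OPF, if the best particle has $m$ copies then its successor has about $N/m$. Viewed every second step, the smaller of these numbers resembles a critical branching process, and its long excursions give $D=N^{1/2+o(1)}$. Since $\theta^2\le2\log N$, the fluctuations dominate for large $N$.

The passage from the drift and variance of the energy to recurrence or transience follows Lamperti \cite{L}. A similar balance between heating and dissipation at high energy is analysed in \cite{H}. We also use Poisson equations and splitting in the standard way \cite{MT}.

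\subsection{Structure of Article and Notation}

Section \ref{s:setup} contains the models and the main theorem. In Section \ref{s:chain} we write the error as a Markov chain and define $\theta$ and $D$, which are estimated in Section \ref{s:var}. Sections \ref{s:lin} and \ref{s:bdd} give criteria for accuracy and failure in the two models, and Section \ref{s:end} combines these results.

Positive constants $c,C$ may change from line to line. An event depending on a large parameter $V$ has \emph{overwhelming probability} if its complement has probability $O(V^{-r})$ for every $r$. By the Cauchy--Schwarz inequality, such complements may be ignored in expectations of variables whose moments grow polynomially in $V$. We do so without comment.

\section{Set-Up and Main Result}\label{s:setup}

\subsection{The Two Filters}

Let the signal and data satisfy
\[
u^\dagger_{k+1}\sim N(\psi(u_k^\dagger),\Sigma),\qquad y_{k+1}\sim N(Hu^\dagger_{k+1},\Gamma),
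\]
where $\Sigma$ and $\Gamma$ are $\gamma^2$ times fixed positive definite matrices. Put $K=\Sigma H^*(H\Sigma H^*+\Gamma)^{-1}$. Given particles $u_k^{(1)},\dots,u_k^{(N)}$, the weight of particle $m$ is the $N(H\psi(u_k^{(m)}),H\Sigma H^*+\Gamma)$ density at $y_{k+1}$. Draw \emph{ancestors} $A_k(1),\dots,A_k(N)$ independently, with probabilities proportional to the weights. With independent $\zeta_k^{(m)}\sim N(0,(I-KH)\Sigma)$, the filters of \cite{KS} are
\begin{equation}\label{e:filters}
u_{k+1}^{(n)}=(I-KH)\psi\bigl(u_k^{(A_k(n))}\bigr)+Ky_{k+1}+
\begin{cases}\zeta_k^{(A_k(n))}&\text{(OPF)},\\ \zeta_k^{(n)}&\text{(GOPF)}.\end{cases}
\end{equation}
The signal and the particles start independently from a law with all moments finite. As in \cite{KS}, a filter is \emph{accurate} if there is a $C$ such that, for all sufficiently small $\gamma$,
\[
\limsup_{k\to\infty}\E\max_n|u_k^{(n)}-u_k^\dagger|^2\le C\gamma^2 .
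\]

\subsection{The Two Models}

Fix $h,b,S>0$. The state is $u=(x,z)$, with $x=(p,v)\in\R^2$ and $z\in\R$. The data are $y_k=z_k+\gamma\eta_k$, with $\eta_k\sim N(0,S/2)$. Set
\[
J=\begin{pmatrix}1&h\\0&1\end{pmatrix},\qquad
\Sigma_x=\begin{pmatrix}1&1\\1&1+b^2\end{pmatrix},
\]
and write $[x]_1$ for the first coordinate of $x$. In each model the noise variables are independent.

\begin{model}[linear]\label{m:lin}
With $\xi_k\sim N(0,\Sigma_x)$ and $\xi_k'\sim N(0,S/2)$,
\[
x_{k+1}=Jx_k+\gamma\xi_k,\qquad z_{k+1}=p_k+\gamma\xi'_k .
\]
\end{model}

After rescaling the coordinates, the case $h=3/2$, $b^2=1/3$ is the usual nearly constant velocity model, in which $p$ is a sampled integrated Brownian motion.

\begin{model}[bounded]\label{m:bdd}
Let $U=[-1,1]\times[-4/h,4/h]$ and $\Theta(x)=x\mathbf 1_U(x)$. Let $\kappa=(-2\delta,-\delta^2/h)^*$, where $\delta\in(0,1)$ is so small that $\Sigma_x-S\kappa\kappa^*$ is positive definite. With $\xi''_k\sim N(0,\Sigma_x-S\kappa\kappa^*)$ and $\xi'_k\sim N(0,S/2)$,
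\[
x_{k+1}=J\Theta(x_k)+\kappa[\Theta(x_k)]_1+\gamma(2\kappa\xi_k'+\xi_k''),\qquad
z_{k+1}=[\Theta(x_k)]_1+\gamma\xi_k'.
\]
\end{model}

In both models the posterior mean has long-time mean square error $O(\gamma^2)$, because some estimator does. In Model \ref{m:lin}, $y_k$ and $y_{k-1}$ determine $u_k$ up to a Gaussian error of size $\gamma$. In Model \ref{m:bdd}, the map $x\mapsto Jx+\kappa[x]_1$ has the double eigenvalue $1-\delta$. It contracts some norm, and $\Theta$ does not increase that norm, so the signal itself is eventually of size $\gamma$ in every moment.

\subsection{Main Result}

We say that a filter \emph{fails} in Model \ref{m:lin} if, for every $\gamma>0$,
\[
\min_n|u_k^{(n)}-u_k^\dagger|\to\infty\quad\text{almost surely as }k\to\infty .
\]
We say that it \emph{fails} in Model \ref{m:bdd} if
\[
\gamma^{-2}\limsup_{k\to\infty}\E\min_n|u_k^{(n)}-u_k^\dagger|^2\to\infty\quad\text{as }\gamma\to0 .
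\]

\begin{thm}\label{t:main}
The following hold in each of Models \ref{m:lin} and \ref{m:bdd}, for the filters \eqref{e:filters}.
\begin{enumerate}
\item[(i)] For all $h,b,S>0$ there is $N_0$ such that, for every $N\ge N_0$, the OPF fails and the GOPF is accurate.
\item[(ii)] Fix $b,S>0$ and $\eps\in(0,1)$. For all sufficiently small $h$, the OPF is accurate for $2\le N\le h^{-2+\eps}$ and fails for $N\ge h^{-2-\eps}$, while the GOPF is accurate for all $N\ge2$.
\item[(iii)] Fix $h,S>0$. For all sufficiently large $b$, the OPF fails for every $N\ge2$.
\end{enumerate}
\end{thm}

\begin{rmk}
In Model \ref{m:lin} we have $K=(0,0,\frac12)^*$, and $(I-KH)\psi$ has eigenvalues $1,1,0$. Its Lipschitz constant can be made arbitrarily close to one by a choice of norm. Model \ref{m:bdd} satisfies the standing assumptions of \cite{KS}, so their minorization, ergodicity and consistency theorems apply to it. Thus accuracy and minorization of the true filter do not imply accuracy of the OPF for large $N$, even if the OPF is accurate with two particles. There is no conflict with consistency, which takes $N\to\infty$ at a fixed time. We do not estimate the time needed for failure to appear, nor treat other resampling schemes.
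\end{rmk}

\section{The Error as a Markov Chain}\label{s:chain}

Until Section \ref{s:bdd} we consider Model \ref{m:lin}, with $N\ge2$. Dividing by $\gamma$ changes only the initial law, so we take $\gamma=1$. Except in Section \ref{s:var}, constants may depend on $N,h,b,S$.

\subsection{The Error Chain}

Put $e_k^{(n)}=x_k^{(n)}-x_k^\dagger$ and $f_k^{(n)}=Je_k^{(A_k(n))}$. Let $\pi_k$ be the partition of $\{1,\dots,N\}$ into sets of indices which share a noise variable in \eqref{e:filters}. For the OPF its blocks are the level sets of $A_k$, and for the GOPF they are singletons. Then $X_k=(f_k,\pi_k)$ is a time-homogeneous Markov chain, which moves from $(f,\pi)$ as follows.
\begin{enumerate}
\item Draw independent $N(0,\Sigma_x)$ vectors $\xi$ and $\zeta_B$, $B\in\pi$. Set $e^{(n)}=f^{(n)}+\zeta_B-\xi$ for $n\in B$.
\item Draw $\omega\sim N(0,S)$, and then draw ancestors $A(n)$ using the weights $\exp(-([e^{(m)}]_1-\omega)^2/2S)$.
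\item The new state consists of the vectors $Je^{(A(n))}$ and the corresponding partition.
\end{enumerate}
Write $|X|=\max_n|f^{(n)}|$. A state is \emph{collapsed} if all the $f^{(n)}$ equal one vector $(q,v)$; we then denote it by $(q,v,\pi)$. For such a state let $s=1$ if $q\ge0$ and $s=-1$ otherwise. Let $B^*$ be the block minimizing $s[\zeta_B]_1$. The step is a \emph{miss} if some ancestor lies outside $B^*$.

Let $\Xi_k$ be the sum of the norms of the Gaussian variables used in step $k$. Following ancestral lines and using $\|J^k\|\le C(1+k)$ gives
\begin{equation}\label{e:crude}
|X_k|\le C(1+k)\Bigl(|X_0|+\sum_{i<k}\Xi_i\Bigr),\qquad
|f_k^{(n)}-J^{k-j}f_j^{(1)}|\le C(k-j)\sum_{j\le i<k}\Xi_i ,
\end{equation}
where the second bound holds when $X_j$ is collapsed.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(a)] Given the past and the Gaussian variables, each step ends in a collapsed state with probability at least $N^{-N}$. Given $e$ with $|e^{(m)}|\le r$, all ancestors equal $m$ with probability at least $c(r)$.
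\item[(b)] From a collapsed state, a miss has probability at most $\min\{1-c,C/|q|\}$.
\item[(c)] Let $O\subset\R^2$ be bounded, open and non-empty. Let $\lambda_O$ be the law of the collapsed state with $(q,v)$ uniform on $O$ and with the partition produced by equal ancestors. On any bounded set of states the transition kernel is at least $c\lambda_O$.
\end{enumerate}
\end{lemma}

\begin{proof}
The largest normalized weight is at least $1/N$. If $|e^{(m)}|\le r$ and $|\omega|\le1$, the normalized weight of $m$ is at least $N^{-1}e^{-(r+1)^2/2S}$. This proves (a). Part (c) follows, since the density of $Je^{(1)}$ is bounded below on $O$.

For (b), write $g_B=[\zeta_B]_1$. The logarithm of the ratio of the weight in $B$ to the weight in $B'$ is
\[
-(g_B-g_{B'})(2q+g_B+g_{B'}-2[\xi]_1-2\omega)/2S .
\]
Outside an event of probability $C/q^2$, the second factor has sign $s$ and modulus at least $|q|$ for all pairs of blocks. The conditional probability of a miss is then at most $N^2\sum_{B\ne B'}\exp(-|q||g_B-g_{B'}|/2S)$, which has mean at most $C/|q|$. This proves (b) for large $|q|$. For bounded $q$, apply (a) to a member of $B^*$.
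\end{proof}

\subsection{The Reduced Chain}

Starting from a collapsed state, replace every ancestor outside $B^*$ by an independent uniform element of $B^*$. The weights are constant on $B^*$, so the resulting ancestors are independent and uniform on $B^*$. Moreover $B^*$ is a uniform block, independent of $\zeta_{B^*}$ and $\xi$. We obtain the \emph{reduced chain} $Y_k=(q_k,v_k,\pi_k)$, given by
\begin{equation}\label{e:red}
\begin{aligned}
v_{k+1}&=v_k-s_kM_k+g_k+\sqrt2\,b\,g_k',\\
q_{k+1}&=q_k-s_kM_k+g_k+hv_{k+1}.
\end{aligned}
\end{equation}
Here $s_k$ is the sign of $q_k$, and the $g_k,g'_k$ are independent standard normal variables, independent of the sequence $(\pi_k,M_k)$. The partitions form an autonomous Markov chain, with kernel $Q$. For the GOPF this chain is constant. For the OPF it picks a uniform block, of size $m$ say, and forms the next partition by throwing the $N$ indices independently and uniformly into $m$ boxes. Given the partitions the $M_k$ are independent, and $M_k$ is the maximum of $|\pi_k|$ standard normal variables, where $|\pi|$ is the number of blocks. By construction $X$ and $Y$ can be coupled to agree until the first miss.

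Let $\Mb(i)$ be the mean of the maximum of $i$ standard normal variables. We recall that $\Mb$ is increasing, $\Mb(2)=\pi^{-1/2}$, $\Mb(i)\le\sqrt{2\log i}$ and $\Mb(i)\sim\sqrt{2\log i}$. The variance of the maximum is at most one.

For the OPF, the one-block partition can be reached from every partition in one step, and it leads to every partition in one step. So for either filter $Q$ is irreducible and aperiodic; let $\nu$ be its invariant law. Define $\theta$, $\varphi$ and $D$ by
\begin{gather*}
\theta=\sum_\pi\nu(\pi)\Mb(|\pi|),\qquad \varphi-Q\varphi=\Mb(|\cdot|)-\theta,\qquad\nu(\varphi)=0,\\
D=\E_\nu\bigl(M_0-\theta+\varphi(\pi_1)-\varphi(\pi_0)\bigr)^2 .
\end{gather*}
The variables $M_k-\theta+\varphi(\pi_{k+1})-\varphi(\pi_k)$ are martingale differences, and $D$ is the asymptotic variance of $\sum_kM_k$. Both $\theta$ and $D$ depend only on $N$ and the choice of filter. Finally put
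\begin{equation}\label{e:Lambda}
\Delta=D+1+2b^2,\qquad\Lambda=\frac{\theta^2}{h\Delta}.
\end{equation}
For the GOPF, $\theta=\Mb(N)$ and $D\le1$.

\section{Fluctuations of Selection in the Optimal Particle Filter}\label{s:var}

In this section constants do not depend on $N$. We prove the following theorem by means of three lemmas.

\begin{thm}\label{t:var}
For the OPF with $N\ge2$ we have $(3\sqrt\pi)^{-1}\le\theta\le\sqrt{2\log N}$. As $N\to\infty$,
\[
D=N^{1/2+o(1)}.
\]
\end{thm}

Let $m_k$ be the number of boxes used to form $\pi_k$, so that $m_{k+1}$ is the size of a uniform block of $\pi_k$. This is a Markov chain on $\{1,\dots,N\}$; denote its kernel by $P$. Let $\tau=\min\{k\ge1:m_k=1\}$. If $m_0=1$ then $\pi_\tau=\pi_0$, so $\sum_{k<\tau}(M_k-\theta)$ is a stopped sum of the martingale differences above. Optional stopping and the cycle formula for the invariant law give
\begin{equation}\label{e:regen}
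D=\frac1{\E_1\tau}\,\E_1\Bigl(\sum_{k<\tau}(M_k-\theta)\Bigr)^2 .
\end{equation}
We remove the alternation between $m$ and $N/m$ by using the function
\[
\ell(y)=\frac{Ny}{N+y^2}.
\]
It satisfies $\ell(N/y)=\ell(y)$ and $\frac12\min(y,N/y)\le\ell(y)\le\min(y,N/y)$. In particular $\ell\ge\frac12$ on $[1,N]$.

\begin{lemma}\label{l:step}
On $\{1,\dots,N\}$, and for fixed $\beta\in(\frac12,1)$:
\begin{enumerate}
\item[(a)] $\PP_m\bigl(|\pi_0|<m/2\text{ or }|m_1-N/m|>N/2m\bigr)\le Ce^{-c\ell(m)}$;
\item[(b)] $P\ell\ge\ell-4\ell^2/N$ and $P(\ell^2)\le\ell^2+C\ell$;
\item[(c)] $P(\ell^\beta)\le C\ell^\beta$ and $P^2(\ell^\beta)\le\ell^\beta-\frac12\beta(1-\beta)\ell^{\beta-1}+C\ell^{\beta-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar m=N/m\ge1$. The content $W$ of a uniformly chosen box is binomial with parameters $N$ and $1/m$. We realize $m_1$ by taking $m_1=W$ if $W>0$, and by choosing again among the occupied boxes otherwise. Chernoff's bound gives $\PP(|W-\bar m|>\bar m/2)\le2e^{-\bar m/12}$. The first $m$ indices occupy at least $(1-1/e)m$ boxes on average, so the bounded differences inequality gives $\PP(|\pi_0|<m/2)\le e^{-cm}$. This proves (a). Summing over boxes, it also gives
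\begin{equation}\label{e:fourth}
\E m_1^4\le2\E W^4+N^4e^{-cm}\le C\bar m^4 .
\end{equation}
Since $\ell(0)=0$ and $\E W^3\le\bar m^3+4\bar m^2$, the Cauchy--Schwarz inequality yields
\[
P\ell(m)\ge\E\ell(W)\ge\frac{(\E W)^2}{\E(W+W^3/N)}\ge\frac{\ell(m)}{1+4\ell(m)/N}.
\]
This is the first part of (b).

Say that $F$ has \emph{order} $\varrho$ if $|F^{(i)}(y)|\le C\ell(y)^\varrho y^{-i}$ for $y>0$ and $0\le i\le3$. Equivalently, $|(y\partial_y)^iF|\le C\ell^\varrho$ for these $i$, so the property is preserved by $y\mapsto N/y$. The function $\ell^\varrho$ satisfies these bounds for every $i$. For $F$ of order $\varrho\in[-1,2]$ we claim that
\begin{equation}\label{e:taylor}
PF(m)=F(\bar m)+\tfrac12\bar mF''(\bar m)+O\bigl(\ell(m)^{\varrho-3/2}\bigr).
\end{equation}
On the event $|W-\bar m|\le\bar m/2$, expand $F$ to second order about $\bar m$. The remainder has mean $O(\ell^\varrho\bar m^{-3/2})$. By \eqref{e:fourth}, the complementary event contributes $O(e^{-c\bar m})$, both for $F(m_1)$ and for the Taylor polynomial. Replacing $\operatorname{Var}W=\bar m(1-1/m)$ by $\bar m$ costs $O(\ell^\varrho/(m\bar m))$. Since $\frac12\le\ell\le\min(m,\bar m)$, the claim follows.

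The middle term of \eqref{e:taylor} is $O(\ell^{\varrho-1})$. This gives the second part of (b), and also $P(\ell^\varrho)\le C\ell^\varrho$ for $\varrho\in[-1,2]$. Now let $F=\ell^\beta$ and $G(y)=\frac12yF''(y)$, which has order $\beta-1$. Applying \eqref{e:taylor} to $F$ and to $G(N/\cdot)$ gives
\[
P^2F(m)=F(m)+G(m)+G(\bar m)+O(\ell^{\beta-3/2}).
\]
With $d=y/N-1/y$ we have $2G(y)=\beta(\beta+1)\ell^{\beta+2}d^2/y-2\beta\ell^{\beta+1}/y^2$. The values of $\ell$ and $d^2$ are the same at $m$ and $\bar m$. Also $m^{-1}+\bar m^{-1}=\ell^{-1}$ and $m^{-2}+\bar m^{-2}=(\ell^{-2}+d^2)/2$. Hence, as $d^2\le\ell^{-2}$,
\[
2G(m)+2G(\bar m)=\beta\ell^{\beta+1}(\beta d^2-\ell^{-2})\le-\beta(1-\beta)\ell^{\beta-1}.\qedhere
\]
\end{proof}

Write $\ell_k=\ell(m_k)$.

\begin{lemma}\label{l:hit}
For each $\eps\in(0,\frac12)$, each $m$ and each stopping time $\rho\le\tau$,
\[
\E_m(\ell_\rho+\rho)\le C_\eps N^\eps\ell(m).
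\]
\end{lemma}

\begin{proof}
Let $\beta=1-\eps$ and $\Psi=\ell^\beta+P(\ell^\beta)$. By Lemma \ref{l:step}(c) there is a constant $\ell_*\ge1$ such that
\[
P\Psi-\Psi\le-cN^{-\eps}+C\mathbf 1_{\{\ell\le\ell_*\}},\qquad N^{-\eps}\ell\le\Psi\le C\ell .
\]
By optional stopping it suffices to bound by a constant the expected number of visits to $\{\ell\le\ell_*\}$ before $\tau$. This follows if $\PP_m(\tau\le2)\ge c$ on that set, where $\min(m,\bar m)\le2\ell_*$.

If $\bar m\le2\ell_*$ and $m\ge2$, then $\PP(W=1)=\bar m(1-1/m)^{N-1}\ge4^{-2\ell_*}$. If $m\le2\ell_*$, then a fullest box is chosen with probability at least $1/m$. On that event $N/m_1\le2\ell_*$, so either $m_1=1$ or the previous case applies.
\end{proof}

\begin{lemma}\label{l:surv}
If $0<\alpha<\frac12$ and $0<\eps<\frac12-\alpha$, then $\PP_1(\tau>N^\alpha)\ge cN^{-\alpha-\eps}$ for large $N$.
\end{lemma}

\begin{proof}
Start from $m_0=3$ and let $t=\lceil N^\alpha\rceil$. Lemma \ref{l:hit} gives $\E_3\ell_{k\wedge\tau}\le CN^\eps$. By Lemma \ref{l:step}(b) it follows that $\E_3\ell^2_{k\wedge\tau}\le CtN^\eps$ for $k\le t$, and then that
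\[
\E_3\ell_{t\wedge\tau}\ge\ell(3)-Ct^2N^{\eps-1}\ge2
\]
for large $N$. As $\ell(1)<1$, we get $\E_3[\ell_t;\tau>t]\ge1$. The Cauchy--Schwarz inequality gives $\PP_3(\tau>t)\ge c/(tN^\eps)$. Finally $P(1,N)=1$ and $P(N,3)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:var}]
\emph{Step A: the mean.} The upper bound on $\theta$ is clear. The one-block partition is followed by itself with probability $N^{1-N}\le\frac12$. Its invariant mass is therefore at most $\frac23$, and $\theta\ge\Mb(2)/3$.

\emph{Step B: upper bound on $D$.} Let $\tau_L$ be the number of $k<\tau$ with $\ell_k\le L$. The Markov property and Lemma \ref{l:hit} give
\begin{equation}\label{e:low}
\E_1\tau_L^2\le2\,\E_1\sum_{k<\tau}\mathbf 1_{\{\ell_k\le L\}}\E_{m_k}\tau\le CN^{2\eps}L .
\end{equation}
For $L=\sqrt N$ we have $\tau_L=\tau$. Conditioning on $(m_k,\pi_k)_{k\ge0}$ in \eqref{e:regen} then gives $D\le1+2\log N\,\E_1\tau^2\le N^{1/2+o(1)}$.

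\emph{Step C: excursions on a given scale.} Fix $\alpha\in(0,\frac12)$ and $0<\eta<\frac12\min(\alpha,\frac12-\alpha)$. Put $\eps=\eta/10$ and $L=N^{\alpha-\eta}$. Let $\mathcal E$ be the event that $\tau>N^\alpha$ and that the following three conditions hold:
\begin{itemize}
\item $\ell_k\le N^{\alpha+\eta}$ for all $k<\tau$;
\item $\tau_L\le N^{\alpha-\eta/4}$;
\item $|\pi_k|\ge m_k/2$ and $|m_km_{k+1}-N|\le N/2$ whenever $k<\tau$ and $\ell_k>L$.
\end{itemize}
Under $\PP_1$ the first fails with probability $O(N^{-\alpha-\eta+\eps})$, by Lemma \ref{l:hit}. The second fails with probability $O(N^{-\alpha-\eta/2+2\eps})$, by \eqref{e:low}. The third fails with probability $O(N^\eps e^{-cL})$, by Lemmas \ref{l:step}(a) and \ref{l:hit}. Lemma \ref{l:surv} therefore gives $\PP_1(\mathcal E)\ge cN^{-\alpha-\eps}$.

On $\mathcal E$, group the times $k<\tau$ into consecutive pairs. For all but a fraction $o(1)$ of these pairs, one value of $\log|\pi_k|/\log N$ is within $\eta+o(1)$ of $\alpha$, and the other is within $\eta+o(1)$ of $1-\alpha$. Consequently
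\begin{equation}\label{e:speed}
\frac1\tau\sum_{k<\tau}\Mb(|\pi_k|)=\sqrt{2\log N}\,\bigl(\Phi(\alpha)+O(\eta)+o(1)\bigr),\qquad
\Phi(\alpha)=\frac{\sqrt\alpha+\sqrt{1-\alpha}}2,
\end{equation}
where the constant in $O(\eta)$ depends only on $\alpha$.

\emph{Step D: lower bound on $D$.} Fix $0<\alpha_1<\alpha_2<\frac12$, so that $\Phi(\alpha_1)<\Phi(\alpha_2)$. For each $N$, one of these two values, say $\Phi(\alpha)$, is at distance at least $\frac12(\Phi(\alpha_2)-\Phi(\alpha_1))$ from $\theta/\sqrt{2\log N}$. If $\eta$ is small and $N$ is large, \eqref{e:speed} gives $|\sum_{k<\tau}(\Mb(|\pi_k|)-\theta)|\ge N^\alpha$ on the corresponding event $\mathcal E$. By Jensen's inequality, \eqref{e:regen} and $\E_1\tau\le CN^\eps$,
\[
D\ge cN^{2\alpha}N^{-\alpha-\eps}N^{-\eps}\ge cN^{\alpha_1-2\eps}.
\]
We may take $\alpha_1$ arbitrarily close to $\frac12$ and $\eps$ arbitrarily small.
\end{proof}

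\section{Accuracy and Divergence for the Linear Model}\label{s:lin}

\begin{thm}\label{t:lin}
Consider either filter in Model \ref{m:lin}, with $N\ge2$ and $\Lambda$ as in \eqref{e:Lambda}. The filter is accurate if $\Lambda>7/6$, and it fails if $\Lambda<1/6$.
\end{thm}

We make no claim for intermediate $\Lambda$. The proof follows the \emph{energy}
\[
\cH(q,v)=\max\{1,\;v^2+2\theta|q|/h\}
\]
between successive visits to the \emph{turning set} $\cT=\{|v|\le\cH^{1/3}\}$. Throughout this section $\eps=1/100$.

\subsection{One Swing of the Reduced Chain}

Start \eqref{e:red} from a state of large energy $V^2$. All estimates are uniform over such states, and by symmetry we assume $q_0\ge0$. Put
\[
t_0=\frac{v_0+V}\theta,\qquad\bar v(t)=-V+\theta|t-t_0|,\qquad
T=\begin{cases}\lceil v_0/\theta\rceil&\text{if }v_0>V^{2/3},\\ \lceil(v_0+2V)/\theta\rceil&\text{otherwise.}\end{cases}
\]
The solution of $\dot q=hv$, $\dot v=-\theta\operatorname{sign}q$ has velocity $\bar v$ on $[0,T]$. It crosses $q=0$ at time $t_0$, and $\bar v(T)=O(1)$.

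Let $\Omega$ be the event that, for $k<T$, the variables $M_k-\theta$, $g_k$ and $g_k'$ are at most $V^\eps$ in modulus, and their sums over all subintervals are at most $V^{1/2+\eps}$ in modulus. Up to a bounded term each such sum is a martingale whose increments have bounded moments. By Burkholder's inequality, $\Omega$ has overwhelming probability. Let $q_k^\circ$ be the position obtained from \eqref{e:red} when every $s_k$ is replaced by $1$.

\begin{lemma}\label{l:shape}
On $\Omega$, for large $V$ and $k\le T$,
\[
v_k=\bar v(k)+O(V^{1/2+\eps}),\qquad\cH(Y_k)=V^2+O(V^{3/2+\eps}).
\]
In particular $Y_T\in\cT$. If $v_0>V^{2/3}$ the sign $s_k$ is constant. Otherwise it changes exactly once, between times $j$ and $j+1$, where $j=t_0+O(V^{1/2+\eps})$. The sum $\sum_{k\le T}1/|q_k|$, with its largest term omitted, is $O(V^{-1}\log V)$.
\end{lemma}

\begin{proof}
Sum \eqref{e:red} with the sign held equal to $1$. The velocity is $v_0-\theta k+O(V^{1/2+\eps})$, and
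\[
q_k^\circ=\frac h{2\theta}\bigl(V^2-(v_0-\theta k)^2\bigr)+O(V^{3/2+\eps}).
\]
Where $|v_0-\theta k|\le V/2$ we have $q_k^\circ\ge cV^2$. Elsewhere the increments of $q^\circ$ have the sign of $v_0-\theta k$ and modulus at least $hV/3$. So there is no sign change up to time $T$ in the first case, and in the second the first change occurs at $j=t_0+O(V^{1/2+\eps})$. Then $q_{j+1}=O(V)$ and $v_{j+1}=-V+O(V^{1/2+\eps})$, and the same summation with the sign $-1$ applies from $j+1$ to $T$. In either case the times with $|q_k|<cV^2$ belong to a single monotone passage with increments at least $hV/3$. This gives the last assertion.
\end{proof}

The moment of the crossing needs separate attention. There the weights need not be degenerate, and the direction of selection reverses. The next lemma uses the unselected part of the velocity noise to show that neither effect matters.

\begin{lemma}\label{l:cross}
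If $Y_0\in\cT$, then
\[
\E[q_j+q_{j+1};\Omega]=o(V),\qquad\E[\varphi(\pi_{j+1});\Omega]=o(1),\qquad
\E\sum_{k<T}\min\{1,|q_k|^{-1}\}=O(V^{-9/10}).
\]
\end{lemma}

\begin{proof}
Here $t_0=V/\theta+O(V^{2/3})$. Let $t=\lfloor V/4\theta\rfloor$ and
\[
G=(2t)^{-1/2}\Bigl(\sum_{k<t}g_k'-\sum_{t\le k<2t}g_k'\Bigr).
\]
Let $\mathcal G$ be generated by all the $\pi_k,M_k,g_k$ and by the component of $(g_k')$ orthogonal to $G$. Then $G$ is standard normal and independent of $\mathcal G$. For $k\ge2t$, summing \eqref{e:red} gives
\[
q_k^\circ=\hat q_k+Z,\qquad Z=hb\,t^{3/2}G,
\]
with $\hat q_k$ measurable with respect to $\mathcal G$. The density $\phi_Z$ of $Z$ satisfies $\phi_Z\le CV^{-3/2}$ and $|\phi_Z'|\le CV^{-3}$.

Let $I=\{k:|k-t_0|\le V^{1/2+2\eps}\}$, $i=\lceil V^\eps\rceil$ and $\delta_k=\hat q_k-\hat q_{k+1}$. On a $\mathcal G$-measurable event of overwhelming probability, $\delta_k=hV+O(V^{1/2+2\eps})$ for all $k$ within distance $i$ of $I$. On $\Omega$, $j$ is the unique $k\in I$ with $0\le\hat q_k+Z<\delta_k$, and $q_k=q_k^\circ$ for $k\le j+1$. Up to negligible terms, the first expectation is thus
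\[
\sum_{k\in I}\E\int_0^{\delta_k}(2y-\delta_k)\,\phi_Z(y-\hat q_k)\,dy=O(|I|)=o(V),
\]
since $2y-\delta_k$ integrates to zero and $\delta_k^3\sup|\phi_Z'|=O(1)$.

The second expectation is likewise $\sum_{k\in I}\E[\varphi(\pi_{k+1})\int_0^{\delta_k}\phi_Z(y-\hat q_k)\,dy]$. As $\hat q_k-\hat q_{k-i}=O(V^{1+\eps})$, the integral equals $hV\phi_Z(-\hat q_{k-i})+O(V^{-1+2\eps})$. These errors sum to $o(1)$. Given $\hat q_{k-i}$ and $\pi_{k-i}$, the mean of $\varphi(\pi_{k+1})$ is $Q^{i+1}\varphi(\pi_{k-i})=O(e^{-ci})$. So the main terms also sum to $o(1)$.

For the third estimate, Lemma \ref{l:shape} leaves only the largest term, which has index $j$ or $j+1$. Integrating over $Z$ bounds its mean by
\[
\sum_{k\in I}\E\min\{1,|q_k^\circ|^{-1}\}\le C|I|V^{-3/2}\log V=O(V^{-9/10}).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:energy}
If $Y_0\in\cT$, then for each fixed real $a$,
\[
\E\,\cH(Y_T)^a=V^{2a}+\frac{4a\Delta}\theta\Bigl(\frac{2a+1}6-\Lambda\Bigr)V^{2a-1}+o(V^{2a-1}).
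\]
\end{lemma}

\begin{proof}
Put $w=v-s\varphi(\pi)$, and define the corrected energy
\begin{equation}\label{e:corr}
\widetilde\cH=w^2+\frac\theta h\,s(2q-hw)=v^2+\varphi^2+\theta\varphi+s\Bigl(\frac\theta h(2q-hv)-2v\varphi\Bigr).
\end{equation}
It differs from $\cH$ by $O(1+|v|)$, which on $\Omega$ is $O(V^{2/3})$ at times $0$ and $T$. Let
\[
\chi_k=-s_k\bigl(M_k-\theta+\varphi(\pi_{k+1})-\varphi(\pi_k)\bigr)+g_k+\sqrt2\,b\,g_k' .
\]
These are martingale differences. Their conditional variance is a function of $\pi_k$ with $\nu$-mean $\Delta$.

Hold $s$ at the value $s_k$ during step $k$. Then $w$ increases by $\chi_k-s_k\theta$, and substituting \eqref{e:red} shows that $\widetilde\cH$ increases by $2w_k\chi_k+R_k$, where
\[
R_k=\chi_k^2-s_k\theta\chi_k+\frac{2\theta}h(s_kg_k-M_k)+2\theta\varphi(\pi_{k+1}).
\]
The conditional mean of $R_k$ is a function of $\pi_k$ with $\nu$-mean $\Delta-2\theta^2/h=\Delta(1-2\Lambda)$. On $\Omega$ the sign has to be updated only at time $j+1$. By \eqref{e:corr} and \eqref{e:red}, this adds
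\[
-\frac{2\theta}h(q_j+q_{j+1})-4V\varphi(\pi_{j+1})+O(V^{1/2+\eps}).
\]
This term is $O(V)$, and its mean is $o(V)$ by Lemma \ref{l:cross}. The law of $\pi_k$ converges geometrically to $\nu$, and $T\sim2V/\theta$. Hence
\[
\E[\cH(Y_T)-V^2]=\frac{2\Delta}\theta(1-2\Lambda)V+o(V).
\]
On $\Omega$ we also have $\cH(Y_T)-V^2=2\sum_{k<T}w_k\chi_k+O(V^{1+2\eps})$. By orthogonality and Lemma \ref{l:shape},
\[
\E[\cH(Y_T)-V^2]^2=4\Delta\sum_{k<T}\bar v(k)^2+o(V^3)=\frac{8\Delta}{3\theta}V^3+o(V^3).
\]
Now expand $\cH^a$ to second order about $V^2$. On $\Omega$ the remainder is $O(V^{2a-3/2+3\eps})$, and the result follows.
\end{proof}

\subsection{A Drift Inequality for the Filter}

Start $X$ from a collapsed state of energy $V^2$. Set $\tau=T$ if there is no miss in the first $T$ steps. Otherwise let $\tau$ be the first time after the first miss at which $X$ is collapsed. We call the path up to $\tau$ a \emph{swing}. On collapsed states define
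\[
F_a=\cH^a\bigl(1+\cH^{-1/8}\mathbf 1_{\cT^c}\bigr).
\]

\begin{lemma}\label{l:drift}
With overwhelming probability, $\tau\le CV$ and $\cH(f_k^{(n)})=V^2+O(V^{3/2+\eps})$ for all $n$ and all $k\le\tau$. If $a\bigl((2a+1)/6-\Lambda\bigr)<0$, then for large $V$
\[
\E F_a(X_\tau)\le F_a(X_0)-cV^{2a-1}.
\]
\end{lemma}

\begin{proof}
Until the first miss, Lemma \ref{l:shape} applies. With overwhelming probability the swing ends within a further $V^\eps$ steps, by Lemma \ref{l:basic}(a). By \eqref{e:crude}, the energies change by $O(V^{1+3\eps})$ during those steps. This proves the first assertion. The geometric tail of the waiting time and \eqref{e:crude} also show that all quantities attached to the swing have moments polynomial in $V$.

By Lemma \ref{l:basic}(b), the probability of a miss is at most $\E\sum_{k<T}\min\{1-c,C/|q_k|\}$, computed for the reduced chain.

Suppose that $X_0\in\cT$. This probability is then $O(V^{-9/10})$, by Lemma \ref{l:cross}. Apart from negligible events, $F_a(X_\tau)-\cH(Y_T)^a$ is zero if there is no miss and is $O(V^{2a-1/4})$ if there is one. Its mean is $o(V^{2a-1})$, and Lemma \ref{l:energy} gives the inequality.

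Suppose that $X_0\notin\cT$. By the last assertion of Lemma \ref{l:shape}, a miss has probability at most $1-c+o(1)$. So $X_\tau\in\cT$ with probability at least $c/2$, and
\[
\E F_a(X_\tau)\le V^{2a}\bigl(1+(1-c/2)V^{-1/4}+O(V^{-1/2+\eps})\bigr)\le F_a(X_0)-\tfrac c4V^{2a-1/4}.\qedhere
\]
\end{proof}

\subsection{Recurrence and Transience}

Let $\cC_R$ be the set of collapsed states with energy at most $R$.

\begin{lemma}\label{l:rec}
Let $r\ge2$ and $\Lambda>(2r+3)/6$. For $R$ large, let $\sigma=\min\{k\ge1:X_k\in\cC_R\}$. Then for every initial state $X$,
\begin{equation}\label{e:mom}
\E_X\sum_{k<\sigma}(1+|X_k|^r)+\sup_k\E_X|X_k|^r\le C(1+|X|^{2r+2}).
\end{equation}
For initial laws with all moments finite, $\limsup_k\E|X_k|^r$ is bounded by a constant independent of the initial law.
\end{lemma}

\begin{proof}
Put $G=1+|X|^r$ and $a=r+1$. By Lemma \ref{l:drift}, the expected sum of $G$ over a swing is at most $CV^{2r+1}$, while $F_a$ decreases in mean by at least $cV^{2r+1}$. Run the chain to its first collapse at a positive time, and then run swings until the current state lies in $\cC_R$. Lemma \ref{l:basic}(a) and \eqref{e:crude} control the initial segment, and $F_a\le C(1+|X|^{2r+2})$. Summing over swings bounds the first term of \eqref{e:mom}.

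By Lemma \ref{l:basic}(c) we may split the chain. At each visit to $\cC_R$, with probability $c$, the next state is a \emph{regeneration}, drawn from a fixed law $\lambda=\lambda_O$ independently of the past. Let $\rho\ge1$ be the first regeneration time. The number of visits before $\rho$ is geometric, so $\E_X\sum_{k<\rho}G(X_k)\le C(1+|X|^{2r+2})$. Decomposing according to the last regeneration gives
\[
\E G(X_k)\le\E[G(X_k);\rho>k]+\E_\lambda\sum_{i<\rho}G(X_i).
\]
The first term on the right is the general term of a convergent series, and the second is a finite constant. This proves the remaining assertions.
\end{proof}

\begin{lemma}\label{l:trans}
If $\Lambda<1/6$, then for every $R$ the expected number of visits to $\cC_R$ is bounded, uniformly in the initial state.
\end{lemma}

\begin{proof}
We may assume that $R$ is large. Choose $a<0$ with $(2a+1)/6>\Lambda$. From a collapsed state $X$ of energy greater than $2R$, run swings until one ends in $\cC_{2R}$. Let $V_i^2$ be their initial energies. By Lemma \ref{l:drift}, $F_a$ is a positive supermartingale along the swings, and $\E\sum_iV_i^{2a-1}\le CF_a(X)$.

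Since $F_a\ge(2R)^a$ on $\cC_{2R}$, the procedure stops with probability at most $(2R)^{-a}F_a(X)$. By the first assertion of Lemma \ref{l:drift}, swing $i$ meets $\cC_R$ with conditional probability at most $CV_i^{2a-1}$. Therefore the chain visits $\cC_R$ with probability at most $C_RF_a(X)$, which is less than $\frac12$ if the energy of $X$ is large enough. Apply Lemma \ref{l:basic}(c) with $O$ in that region. Each visit to $\cC_R$ is then the last with probability bounded below.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lin}]
By \eqref{e:filters}, up to Gaussian terms with bounded moments,
\begin{equation}\label{e:full}
u_{k+1}^{(n)}-u_{k+1}^\dagger\quad\text{equals}\quad\bigl(f_k^{(n)},\tfrac12[J^{-1}f_k^{(n)}]_1\bigr).
\end{equation}
If $\Lambda>7/6$, Lemma \ref{l:rec} with $r=2$ gives accuracy on restoring the factor $\gamma$.

Let $\Lambda<1/6$ and fix $r$. On the event that $\min_n|e_k^{(n)}|\le r$ infinitely often, Lemma \ref{l:basic}(a) and the conditional Borel--Cantelli lemma show that some fixed $\cC_R$ is visited infinitely often. By Lemma \ref{l:trans} this event has probability zero.
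\end{proof}

\section{Accuracy and Failure for the Bounded Model}\label{s:bdd}

\begin{thm}\label{t:bdd}
Consider either filter in Model \ref{m:bdd}, with $N\ge2$ and $\Lambda$ as in \eqref{e:Lambda}. The filter is accurate if $\Lambda>4$, and it fails if $\Lambda<1/6$.
\end{thm}

\begin{proof}
\emph{Step A: comparison with the linear model.} Divide by $\gamma$ and put $L=1/\gamma$, so that $\Theta$ now cuts off outside $LU$. Overwhelming probability refers to $L\to\infty$. The gain is $K=(\kappa^*,\frac12)^*$, and the $x$-block of $(I-KH)\Sigma$ is $\Sigma_x$. Hence
\[
x_{k+1}^{(n)}=J\Theta\bigl(x_k^{(A_k(n))}\bigr)+\kappa y_{k+1}+\zeta,\qquad
x^\dagger_{k+1}=J\Theta(x_k^\dagger)+\kappa y_{k+1}+\xi_k ,
\]
where $\zeta\sim N(0,\Sigma_x)$ is the $x$-component of the noise in \eqref{e:filters}, and $\xi_k=\kappa(\xi_k'-\eta_{k+1})+\xi_k''$. The vector $\xi_k$ has law $N(0,\Sigma_x)$ and is independent of $\omega_k=\xi_k'+\eta_{k+1}$.

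Define $X_k$ using $f_k^{(n)}=J\bigl(\Theta(x_k^{(A_k(n))})-\Theta(x_k^\dagger)\bigr)$. Then $|X_k|\le CL$, and \eqref{e:full} still holds. From any stopping time we can couple $X$ with the chain of Section \ref{s:chain}, which we call the \emph{linear chain}. The two agree for as long as the signal and all particles remain in $LU$.

Call a time $k$ \emph{calm} if $|x_k^\dagger|+|y_{k+1}|\le L^{1/12}$. By the contraction noted in Section \ref{s:setup}, for any $r$ a sufficiently late time is calm with probability $1-O(L^{-r})$. For $L^7$ steps after a calm time, the signal, the data and all Gaussian variables are $O(L^{1/12})$ with overwhelming conditional probability. We discard the exceptional events below.

\emph{Step B: return to a bounded set.} Let $\Lambda>4$, and fix $R$ so that Lemma \ref{l:rec} applies with $r=2$ and $r=10$. We claim that, from any state at a calm time, $X$ visits $\cC_R$ within $CL^6$ steps with probability at least $c$.

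The next state is collapsed with probability at least $N^{-N}$. From it, by \eqref{e:mom}, the linear chain reaches $\cC_R$ within $CL^6$ steps with probability at least $\frac12$. By Lemma \ref{l:basic}(a) and \eqref{e:crude}, its particles meanwhile stay within $L^{1/2}$ of each other with overwhelming probability. So it suffices to treat the case in which the coupling ends first, with a particle outside $LU$ and all the others within $L^{1/2}$ of it.

Call it a \emph{reset} if all ancestors equal one particle outside $LU$. Suppose some particle has $|p|>L$. The particles outside $LU$ predict the observation $0$, whereas those inside predict a value of modulus at least $L/2$. The largest weight therefore belongs to a particle outside, and a reset has probability at least $N^{-N}$. Otherwise all particles have $|p|\le L$ and $|v|\ge4L/h-L^{1/2}$. With probability at least $N^{-N}$ all ancestors are equal. Either this is a reset, or all the new particles have $|p|>L$ and the previous case applies.

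Thus a reset occurs within two steps with probability at least $c$, and it leaves $|X|\le CL^{1/12}$. By \eqref{e:mom} with $r=2$, with probability $1-o(1)$ the linear chain then reaches $\cC_R$ within $L$ steps, keeping $|X_k|\le L^{1/2}$. On that event the coupling persists. This proves the claim.

\emph{Step C: accuracy.} Let $k$ be large. Repeating Step B about $L/C$ times shows that $X$ visits $\cC_R$ during $[k-L^7,k]$ with probability $1-O(L^{-3})$. Couple it with the linear chain from the first such visit. By \eqref{e:mom} with $r=10$ and a union bound, the coupling ends before time $k$ with probability $O(L^7L^{-10})$. Therefore $\E|X_k|^2\le C+CL^2L^{-3}$, and accuracy follows from \eqref{e:full}.

\emph{Step D: failure.} Let $\Lambda<1/6$ and fix $r$. The proof of Lemma \ref{l:basic}(a) gives $R$ and $c$, independent of $L$, such that at late times
\[
\PP(X_k\in\cC_R)\ge c\,\PP\bigl(\min_n|x_k^{(n)}-x_k^\dagger|\le r\bigr)-o(1)
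\]
as $L\to\infty$. Consider a late time window of fixed length $t$, and couple with the linear chain from the first visit to $\cC_R$ in that window. By \eqref{e:crude} the coupling lasts to the end of the window with probability $1-o(1)$. By Lemma \ref{l:trans}, the expected number of visits in the window is at most $C_R+o(1)$. Choose first $t$ and then $L$ large. Every late window then contains a time $k$ with $\PP(\min_n|x_k^{(n)}-x_k^\dagger|\le r)\le\frac12$. The upper limit of the rescaled mean square error is therefore at least $r^2/2$, and $r$ was arbitrary.
\end{proof}

\section{Dependence on the Ensemble Size}\label{s:end}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Theorems \ref{t:lin} and \ref{t:bdd}, in either model a filter is accurate if $\Lambda>4$ and fails if $\Lambda<1/6$.

For the GOPF, $\Lambda\ge\Mb(N)^2/(2h(1+b^2))$. This tends to infinity as $N\to\infty$. It also tends to infinity as $h\to0$, uniformly in $N\ge2$.

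For the OPF, Theorem \ref{t:var} gives, for every $\eta>0$ and all $N\ge2$,
\[
c\,h^{-1}N^{-1/2-\eta}\le\Lambda\le C\,h^{-1}N^{-1/2+\eta},
\]
where $c$ and $C$ depend only on $\eta$ and $b$. In particular $\Lambda\to0$ as $N\to\infty$, which completes (i). Take $\eta=\eps/10$ and $h<1$. Then $\Lambda\ge ch^{-\eps/5}$ for $N\le h^{-2+\eps}$, and $\Lambda\le Ch^{\eps/5}$ for $N\ge h^{-2-\eps}$. This proves (ii).

Finally, $\Lambda\le2\log N/(h(D+1+2b^2))$, where $D$ does not depend on $b$ and $D/\log N\to\infty$. So $\sup_{N\ge2}\Lambda\to0$ as $b\to\infty$, which proves (iii).
\end{proof}

\end{document}
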